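# HOW MANY VARIABLE FIXINGS DOES A PARAMETRIC MIXED-INTEGER PROGRAM NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned optimizers speed up a family of mixed-integer programs through *strategies*, which fix most binary variables and leave the rest to a solver. We determine how many strategies with at most $k$ free variables are needed when the data are Lipschitz in the parameter and are perturbed once by Gaussian noise. We make no convexity or combinatorial assumption. With $n$ binary variables, noise level $\sigma$, and an objective that is $L$-Lipschitz in a fixed number $p$ of parameters, the worst-case number needed for $\epsilon$-optimality is of order $(L/(\epsilon+\sigma(k+1)/n))^p$. We also find the rates when the parameter enters the constraints. The lower bounds hold for mixed-integer linear programs of polynomial size. Free variables also remove the curse of dimensionality. For fixed $L/\sigma$, leaving a small fraction $\gamma$ of the variables free makes the worst case over all parameter dimensions $n^{\Theta(L/(\gamma\sigma))}$, whereas fixing every variable can require $2^{\Omega(\sqrt n)}$ strategies. The main tool is a covering theorem for near-optimal solutions, proved by random branching. Finally, we show how to learn strategies from solved instances, and we bound the number of variables that conformal variable fixing leaves free.

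**Keywords:** Variable fixing; parametric mixed-integer optimization; smoothed analysis; isolation lemma; conformal prediction.

## 1 INTRODUCTION

In control, routing, and power systems, one mixed-integer model is solved many times as its data change. A common way to save time is to prepare assignments of the binary variables offline and solve only a small problem online.

One line of work prepares complete assignments (Bertsimas & Stellato, 2021). Another fixes some variables and gives the others to a solver (Nair et al., 2020; Xavier et al., 2021). Anonymous (2026) calibrate such fixings by conformal prediction, so that an $\epsilon$-optimal solution survives with probability $1-\alpha$. That guarantee does not say that anything is fixed, since leaving every variable free satisfies it.

Those authors also isolate the structural question on which a speedup depends. Can the whole family be covered by few strategies, with few free variables and a small tolerance? They prove that optimizing these three quantities jointly is NP-hard, but give no bounds on what can be achieved.

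Without further assumptions the answer is negative. Let the feasible set be a binary code with $2^{\lfloor n/2\rfloor}$ words and minimum distance at least $n/10$. Give word $x$ the cost $|\theta-\theta_x|$, for distinct $\theta_x\in[0,1]$. At $\epsilon=0$, each word then needs its own strategy unless $n/10$ variables are left free.

This example depends on exponentially many near-ties. We therefore use smoothed analysis (Spielman & Teng, 2004): the family is arbitrary, and some of its coefficients are perturbed once. In this setting we answer the question with matching upper and lower bounds. Appendix A compares our results with earlier work.

### 1.1 Contributions

- *The tradeoff in fixed dimension.* We determine the worst-case number of strategies in terms of the number of free variables, the tolerance, and the failure probability (Table 1). When only the objective varies, one free variable is worth $\sigma/n$ of tolerance, up to a factor depending on $p$.
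- *Varying constraints.* With noise in the constraint matrix, few strategies solve every instance exactly. If the matrix is left intact and $p\ge2$, a failure probability $\alpha$ is in general unavoidable, and it costs a factor $\alpha^{1-p}$.
- *Arbitrary dimension.* We prove a bound that does not depend on the number of parameters, with an exponent that is optimal up to a constant factor.
- *Learning guarantees.* A polynomial-time algorithm builds strategy sets of the worst-case optimal order from solved instances. We also give a predictor for which conformal calibration provably leaves at most $k$ variables free with high probability.

## 2 STRATEGY SETS FOR PERTURBED MIXED-INTEGER PROGRAMS

This section defines the model, introduces the branching procedure, and derives the upper bounds and learning guarantees.

### 2.1 Perturbed parametric programs

For $\theta\in\Theta=[0,1]^p$, consider

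$$
z^\star(\theta)=\begin{array}[t]{ll}\text{minimize}& f(x,y,\theta)+\xi^Tx\\ \text{subject to}& g(x,y,\theta)+Wx+\eta\le0,\\ &(x,y)\in Z.\end{array}\tag{1}
$$

The set $Z\subseteq\{0,1\}^n\times\mathbf R^{n'}$ is compact and otherwise arbitrary. It holds the constraints that do not depend on $\theta$, and it is never perturbed. The functions $f$ and $g=(g_1,\dots,g_m)$ are continuous. For every $(x,y)\in Z$, each of $f,g_1,\dots,g_m$ is $L$-Lipschitz in $\theta$ for the $\ell_\infty$ norm, where $L>0$.

The noise is drawn once and shared by all instances. Its random entries are independent $N(0,\sigma^2)$ variables. We study three models.

- **Model I.** Only the objective varies: $m=0$ and $\xi$ is random.
- **Model II.** The constraints vary and the matrix is intact: $m\ge1$, $\xi$ and $\eta$ are random, and $W=0$.
- **Model III.** The constraints vary and the matrix is perturbed: $m\ge1$ and $\xi,\eta,W$ are random.

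Let $F(x,\theta)$ be the optimal value of (1) with $x$ fixed, or $+\infty$ if that problem is infeasible. For a feasible instance, $x$ is *$\epsilon$-optimal* if $F(x,\theta)\le z^\star(\theta)+\epsilon$. This additive condition implies the relative one used by Anonymous (2026). For $D\subseteq\Theta$, let $\operatorname{Opt}(D)$ be the set of all $x$ that are optimal for some feasible $\theta\in D$.

### 2.2 Strategies and coverings

We use the strategies of Anonymous (2026).

**Definition 2.1 (Strategy).** A strategy is a vector $s\in\{0,1,?\}^n$. We identify it with the subcube of points that agree with its fixed entries, and write $|s|_?$ for the number of free entries. It is *$\epsilon$-valid* at $\theta$ if it contains an $\epsilon$-optimal $x$. For nonempty $A\subseteq\{0,1\}^n$, the strategy $\operatorname{hull}(A)$ fixes exactly the coordinates that are constant on $A$. We set $|\operatorname{hull}(\emptyset)|_?=0$.

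**Definition 2.2 (Covering number).** A set $S$ of strategies *misses* $\theta$ if that instance is feasible and no member of $S$ is $\epsilon$-valid at it. Consider sets $S$, chosen as functions of the noise, whose members have at most $k$ free entries. For $0<\alpha<1$, let $N(k,\epsilon,\alpha)$ be the infimum of $\mathbf E|S|$ over choices that miss each fixed $\theta$ with probability at most $\alpha$. For $N(k,\epsilon,0)$, we require that $S$ miss no $\theta\in\Theta$.

Put
$$\kappa=\sigma(k+1)/n .$$
In Model II, let $R\ge\max\{n\sigma,\epsilon\}$ be such that the values of $f$ lie in an interval of length $R$. Table 1 defines a number $\Lambda$ for each model. We write $\Lambda_0$ for its value at $\epsilon=0$.

**Table 1:** Worst-case order of $N(k,\epsilon,\alpha)$, up to factors depending only on $p$, in the range of Theorem 3.1. For Model II with $p=1$, our bounds differ by a factor $O(\log(1/\alpha))$.

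| Model | $\Lambda$ | Number of strategies |
|---|---|---|
| I | $L/(\epsilon+\kappa)$ | $\Lambda^p$, attained with $\alpha=0$ |
| II | $LR\sqrt m/(\sigma(\epsilon+\kappa))$ | $\alpha^{1-p}\Lambda^p$ |
| III | $L\sqrt{m+1}/\kappa$ | $\Lambda^p$, attained with $\alpha=\epsilon=0$ |

### 2.3 Finding strategies by random branching

When only the objective varies, the optima of nearby instances are near-optimal for a single instance. This fails when the constraints vary, because an assignment can become infeasible. We recover it by allowing the cost to depend on the noise through one minimum.

**Definition 2.3 (Adaptive cost).** Let $\zeta_0,\zeta_1,\dots,\zeta_n$ be independent $N(0,\tau^2)$ variables, and write $\zeta=(\zeta_1,\dots,\zeta_n)$. An *adaptive cost with noise $\tau$* is a random function $c:\{0,1\}^n\to(-\infty,\infty]$ of the form
$$c(x)=G(x,T)+\zeta^Tx,\qquad T=\min_{x'\in\{0,1\}^n}V_{x'}(\zeta_0+\zeta^Tx'),$$
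where $G$ and the $V_{x'}$ are deterministic, measurable, and extended-real-valued. For a subcube $P$, put
$$c(P)=\min_{x\in P}c(x),\qquad A(P,\Gamma)=\{x\in P\mid c(x)<\infty,\ c(x)\le c(P)+\Gamma\}.$$
We set $c(\emptyset)=\infty$ and write $A(\Gamma)=A(\{0,1\}^n,\Gamma)$.

Any fixed function plus $\zeta^Tx$ is an adaptive cost. We cover its near-optimal points with the following procedure.

> **Algorithm 1** $\operatorname{Split}(P,A)$
>
> **Require:** A subcube $P$, a nonempty set $A\subseteq P$, and a budget $k$
> **Returns:** Pairs $(P',s)$ such that the $P'$ partition $P$, $s=\operatorname{hull}(A\cap P')$, and $|s|_?\le k$
>
> 1. If $|\operatorname{hull}(A)|_?\le k$, output $(P,\operatorname{hull}(A))$ and stop.
> 2. Choose $i$ uniformly at random among the free coordinates of $\operatorname{hull}(A)$.
> 3. For $b=0,1$, call $\operatorname{Split}(P\cap\{x_i=b\},\,A\cap\{x_i=b\})$.

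Each branching requires a new near-tie. Any particular variable is chosen with probability at most $1/(k+1)$. Together these facts keep the tree small, as we show in Appendix B.1.

**Theorem 2.1.** *Let $c$ be an adaptive cost with noise $\tau$, and let $w=\tau(k+1)/(12n)$.*

*(a) Let $A\subseteq A(w)$ be any random set, independent of the choices made by Algorithm 1. Then $\operatorname{Split}(\{0,1\}^n,A)$ has at most two outputs in expectation. (There are none if $A$ is empty.)*

*(b) For every $\Gamma\ge0$, the set $A(\Gamma)$ can be covered by strategies with at most $k$ free entries whose expected number is at most*
$$2\,(1+12n\Gamma/\tau)^{\Gamma/w}.$$

The next lemma, proved in Appendix B.2, connects this theorem to (1). It needs no constraint qualification and no continuity of $z^\star$.

**Lemma 2.1.** *In Model I or III, let $D\subseteq\Theta$ be a cube of side $a$. Conditionally on part of the noise, and after adding one independent Gaussian variable, there is an adaptive cost with noise $\tau=\sigma/\sqrt{m+1}$ such that $\operatorname{Opt}(D)\subseteq A(La)$.*

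### 2.4 Covering the family

Our first main result gives the upper bounds in Table 1. Its proof is in Appendix B.3.

**Theorem 2.2.** *In Models I and III,*
$$N(k,\epsilon,0)\le2\lceil13\Lambda\rceil^p .$$
*In Model II, for $0<\alpha<1$,*
$$N(k,\epsilon,\alpha)\le\begin{cases}1+2(16\Lambda)^p\alpha^{1-p}&p\ge2,\\ 1+8\Lambda\log_2(8/\alpha)&p=1.\end{cases}$$

The coverings are local. In Models I and III, one finds the grid cube that contains $\theta$ and solves, in expectation, at most two problems with at most $k$ binary variables each. In Model II, one solves a single such problem.

Our second main result does not involve $p$. We prove it in Appendix B.4.

**Theorem 2.3.** *In Models I and III, for every parameter dimension,*
$$N(k,0,0)\le2\big(1+12(k+1)\Lambda_0\big)^{12\Lambda_0}.$$

Suppose $k+1=\gamma n$, so that $\Lambda_0=L\sqrt{m+1}/(\gamma\sigma)$, and suppose this number stays bounded as $n$ grows. Then a bounded number of strategies solves every instance exactly when $p$ is fixed. A polynomial number does so for every $p$.

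### 2.5 Learning strategies and conformal guarantees

Let $d$ training parameters and one test parameter be i.i.d. from any distribution $\mathbf Q$ on $\Theta$, independently of the noise. Each feasible instance has a *label* $x^\star(\theta)$, its lexicographically first optimal assignment. All probabilities below include the noise.

Algorithm 1 can be run on the labels alone, with no further calls to a solver. We prove the following in Appendix B.5.

**Theorem 2.4.** *In Model I or III, partition $\Theta$ into $q^p$ equal cubes, where $q=\lceil12\Lambda_0\rceil$. Run Algorithm 1 on the training labels in each cube. These runs take $O(dn^2)$ operations and give at most two strategies per cube in expectation. The probability that the test instance is feasible and its label lies in no strategy of its cube is at most*
$$2(k+1)q^p/(d+1).$$

We next recall the conformal procedure of Anonymous (2026, Algorithm 1). Given a predictor $h:\Theta\to[0,1]^n$ and a threshold $t\in[0,1/2]$, it fixes $x_i$ to the rounding of $h_i(\theta)$ when $|h_i(\theta)-1/2|>t$. The score of an instance is the least $t$ that gives an $\epsilon$-valid strategy. We give infeasible instances score zero. From $n_c$ further independent draws, the procedure selects the $\lceil(1-\alpha)(n_c+1)\rceil$-th smallest score, where $1/(n_c+1)\le\alpha<1$. By their Theorem 2.2, the resulting strategy misses the test instance with probability at most $\alpha$.

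We supply a predictor for this procedure. Let $s^j(\theta)$ be the hull of the training labels in the dyadic cube of side $2^{-j}$ that contains $\theta$, provided there is such a label. If $j\ge0$ is the first level at which $s^j(\theta)$ exists and fixes $x_i$, say to $b$, set
$$h_i(\theta)=\tfrac12+(2b-1)2^{-j-2}.\tag{2}$$
If there is no such level, set $h_i(\theta)=1/2$. This predictor does not use $L$, $\sigma$, or $k$. Appendix B.6 proves the following guarantee.

**Theorem 2.5.** *In any of the three models, let $0<\beta<1$ and*
$$d\ge\frac{6(k+2)}{\alpha\beta}\Big(1+\frac{20\Lambda_0}{\beta}\Big)^p .$$
*With the predictor (2), the probability that the test instance is feasible and the conformal procedure leaves more than $k$ variables free is at most $\beta$.*

## 3 MATCHING LOWER BOUNDS

**Fixed dimension.** Our hard families store the binary digits of $\theta$ in parities of many codewords. Changing a parity is cheap, because only the cheapest of many codewords needs to change. It nevertheless flips more than $k$ variables. Appendix B.7 gives the construction.

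**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Fix a model and values of its parameters, with $0\le\alpha\le1/20$, and with $\alpha>0$ in Model II. Let $\Lambda'=\Lambda/\alpha$ in Model II and $\Lambda'=\Lambda$ otherwise. Suppose that*
$$Cp^3\le\Lambda'\le2^{n/(40p(k+1))}.$$
*Then there is a family of mixed-integer linear programs with these parameters, and with $O(n^2+m)$ variables and constraints, such that*
$$N(k,\epsilon,\alpha)\ge\begin{cases}\big(\Lambda/(Cp^3)\big)^p&\text{in Models I and III},\\ \alpha^{1-p}\big(\Lambda/(Cp^3)\big)^p&\text{in Model II}.\end{cases}$$

Some upper limit on $\Lambda'$ is necessary, since $2^{n-k}$ strategies always suffice. In Model III, the theorem shows that neither a tolerance nor a small failure probability improves the rate. In Model II with $p\ge2$, taking $\alpha$ small shows that covering every instance can require a number of strategies exponential in $n/(k+1)$. A probabilistic guarantee is therefore necessary in that model.

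**Arbitrary dimension.** The next theorem, proved in Appendix B.8, matches Theorem 2.3.

**Theorem 3.2.** *Consider Model I with $p=n$.*

*(a) If $k$ exceeds an absolute constant, $k+1\le n/10$, and $80\le\Lambda_0\le k^{1/3}$, then some family has $N(k,0,0)\ge k^{\Lambda_0/40}$.*

*(b) For fixed $L/\sigma$ and $n\to\infty$, some families have $N(0,0,0)\ge2^{\Omega(\sqrt n)}$.*

In the range of part (a), the worst case over all dimensions is thus $k^{\Theta(\Lambda_0)}$. For $k+1=\gamma n$, with fixed $\gamma\le1/10$ and fixed $L/\sigma\ge80\gamma$, this is $n^{\Theta(L/(\gamma\sigma))}$. Unlike the families of Theorem 3.1, the family in part (a) is specified by a table of exponential size.

## 4 CONCLUSION

We determined how the number of strategies trades against free variables, tolerance, and failure probability in perturbed parametric mixed-integer programs. Free variables reduce the number needed for exact solution by a factor of order $k^p$. In high dimension they can reduce it from $2^{\Omega(\sqrt n)}$ to a polynomial.

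The results concern the perturbed family. They bound the number and size of the reduced problems, not the time needed to solve them. The constant $L$ refers to the whole objective and may grow with $n$. Equalities that depend on the parameter must be eliminated before (1) applies. We do not claim that the sample sizes, or the factors depending only on $p$, are optimal.

## A RELATED LITERATURE

**Variable fixing and parametric optimization.** Fixing the variables on which several solutions agree is an established heuristic (Danna et al., 2005; Xavier et al., 2021). Bertsimas & Stellato (2021) bound the probability of meeting an unseen strategy. Ye & Bennouna (2026) learn one affine restriction for varying costs, with a sample size governed by the dimension spanned by the optima. These guarantees do not bound the size of the representation in advance. Deza et al. (2026) certify fixings from a branch-and-bound tree. Malyuta & Açıkmeşe (2019) construct partitions with one complete assignment per cell under an overlap condition. Nemesch et al. (2025) survey exact and approximate solution sets. We know of no earlier bounds on the tradeoff with the number of free variables.

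**Smoothed analysis.** Lemma B.1 builds on the isolation lemmas of Mulmuley et al. (1987) and Beier & Vöcking (2006). Versions for several near-ties go back to Röglin & Teng (2009). Isolation gives a unique near-optimal point in a window of order $\sigma/n$, and Friedlander (2026) refines such bounds for Gaussian costs. Theorem 2.1(a) describes a window $k+1$ times wider, and part (b) describes every window. Chatterjee & Ray (2024) study the geometry of near-optimal solutions in particular random models. Counts of order $e^{O(\sqrt{n\Gamma})}$ for individual near-optimal points appear in Borst et al. (2020), following Dey et al. (2020).

The closest counting results concern Pareto optima (Moitra & O'Donnell, 2012; Brunsch & Röglin, 2015). The latter work proves a bound of $O(n^{2p}\phi^p)$ for $p$ perturbed linear criteria with quasiconcave densities bounded by $\phi$. This corresponds to purely binary programs with $k=0$, $m=p$, and $L$ of order $n$, and it needs no noise in the remaining objective. Model III has the same order in that case. It also allows continuous variables, nonlinear dependence on $\theta$, any $m$, and any $k$.

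**Techniques.** The form of Theorem 2.1(b) is inspired by container theorems (Balogh et al., 2015; Saxton & Thomason, 2015), although we do not use them. The learning proofs use the classical leave-one-out argument for stable compression; see Bousquet et al. (2020). The lower bounds use the Gilbert–Varshamov construction and the exponential-race form of the Gumbel trick (Maddison et al., 2014).

## B PROOFS

We use one elementary fact several times:

> **(H)** If $A\neq\emptyset$ and $|\operatorname{hull}(A)|_?=r$, then some set of at most $r+1$ points of $A$ has the same hull.

To see this, start with one point and keep adding points outside the current hull. Each addition frees a new coordinate.

### B.1 Theorem 2.1

A *path* is a sequence $(i_1,b_1),\dots,(i_r,b_r)$ of distinct indices with bits. Put $P_0=\{0,1\}^n$ and $P_l=P_{l-1}\cap\{x_{i_l}=b_l\}$. Step $l$ is *$w_l$-tied* if $c(P_{l-1}\cap\{x_{i_l}=0\})$ and $c(P_{l-1}\cap\{x_{i_l}=1\})$ are finite and differ by at most $w_l$.

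**Lemma B.1.** *For a fixed path and fixed $w_1,\dots,w_r\ge0$, the probability that every step $l$ is $w_l$-tied is at most $\prod_l(3w_l/\tau)$.*

*Proof.* Let $J=\{i_1,\dots,i_r\}$, and condition on $\zeta_i$ for $i\notin J\cup\{0\}$.

First replace $T$ by a constant. Whether the minima are finite does not depend on $\zeta_J$. The earlier coordinates are fixed on $P_{l-1}$, so the difference at step $l$ equals $\zeta_{i_l}$ plus a function of $\zeta_{i_{l+1}},\dots,\zeta_{i_r}$. Integrate over $\zeta_{i_1}$, then $\zeta_{i_2}$, and so on. The set of $\zeta_J$ for which all steps are tied has Lebesgue measure at most $\prod_l2w_l$.

Now, for $a\in\{0,1\}^J$, put
$$U_a=\zeta_0+a^T\zeta_J,\qquad T_a=\min_{x:\,x_J=a}V_x(\zeta_0+\zeta^Tx).$$
Then $T_a$ is a function of $U_a$, and $T=T_a$ for some $a$. Given $U_a$, the vector $\zeta_J$ is Gaussian with covariance $\tau^2(I-aa^T/(1+a^Ta))$. This matrix has determinant $\tau^{2r}/(1+a^Ta)$. The conditional density is therefore at most $\sqrt{r+1}\,(2\pi\tau^2)^{-r/2}$.

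Apply the volume bound with $T_a$ in place of $T$, conditionally on $U_a$, and sum over $a$. Since $r+1\le2^r$, the probability is at most
$$2^r\sqrt{r+1}\prod_l\frac{2w_l}{\sqrt{2\pi}\,\tau}\le\prod_l\frac{4w_l}{\sqrt\pi\,\tau}\le\prod_l\frac{3w_l}\tau.\qquad\blacksquare$$

*Proof of (a).* Each output is reached by its own path. Every step of that path is $w$-tied, because both children contain a point of $A(w)$. Given $c$ and $A$, the algorithm follows a specified path of length $r$ with probability at most $(k+1)^{-r}$. There are at most $(2n)^r$ such paths. By Lemma B.1, the expected number of outputs is at most
$$\sum_{r\ge0}\Big(\frac{2n}{k+1}\cdot\frac{3w}\tau\Big)^r=\sum_{r\ge0}2^{-r}=2.\qquad\blacksquare$$

*Proof of (b).* Let $c^\star=c(\{0,1\}^n)$. If $c^\star=\infty$ there is nothing to cover. Otherwise call the following procedure on $\{0,1\}^n$.

> $\operatorname{Cover}(P)$: Run $\operatorname{Split}(P,A(P,w))$ with fresh random choices. For each resulting pair $(P',s)$, output $s$. Then, for each coordinate $i$ fixed by $s$, put $P''=P'\cap\{x_i\ne s_i\}$, and call $\operatorname{Cover}(P'')$ if $c(P'')\le c^\star+\Gamma$.

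We call the passage from $P'$ to $P''$ an *escape*. If $i$ is already fixed in $P'$, then $P''$ is empty. Hence every escape that is taken fixes a new coordinate.

*Coverage.* A point of $A(\Gamma)\cap P$ lies in some $P'$. It then lies either in $s$ or in a subcube $P''$ on which the procedure is called. Induction on the dimension of $P$ shows that it lies in an output.

*Number of escapes.* Since $A(P,w)\cap P'\subseteq s$, we have $c(P'')>c(P)+w$. A path to an output therefore contains at most $\lfloor\Gamma/w\rfloor$ escapes.

*Ties.* Each branching step is $w$-tied, because both children lie in $P$ and meet $A(P,w)$. Each escape is $\Gamma$-tied, because
$$c^\star\le c(P'\cap\{x_i=s_i\})\le c(P)+w<c(P'')\le c^\star+\Gamma.$$

*Counting.* Each output has its own path, with every step marked as a branching or an escape. A marked path with $t$ escapes has $t+1$ runs of branchings, of lengths $r_0,\dots,r_t\ge0$. As in (a), each branching contributes a factor $1/2$ to the expected count. Each escape contributes $2n\cdot3\Gamma/\tau$. The expected number of outputs is at most
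$$\sum_{t=0}^{\lfloor\Gamma/w\rfloor}\ \sum_{r_0,\dots,r_t\ge0}2^{-(r_0+\dots+r_t)}\Big(\frac{6n\Gamma}\tau\Big)^t=2\sum_{t=0}^{\lfloor\Gamma/w\rfloor}\Big(\frac{12n\Gamma}\tau\Big)^t\le2\Big(1+\frac{12n\Gamma}\tau\Big)^{\Gamma/w}.\qquad\blacksquare$$

### B.2 Lemma 2.1

*Proof.* Add an independent $N(0,\sigma^2)$ constant to the objective. This changes no optimal assignment. The noise now forms an $(m+1)\times(n+1)$ Gaussian array. Its rows are the objective and the constraints, and its columns are the constant term and $x_1,\dots,x_n$.

Let $\zeta_0,\dots,\zeta_n$ be the column means. They are independent $N(0,\tau^2)$ variables, independent of the deviations from those means. Condition on the deviations and absorb them into $f$ and $g$, which preserves the Lipschitz constant. The remaining noise in every row is the same number $u_x=\zeta_0+\zeta^Tx$.

Let $\theta_D$ be the center of $D$ and let $\delta=La/2$. Define
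$$v_x(u)=\min_y\{f(x,y,\theta_D)+u\mid(x,y)\in Z,\ g(x,y,\theta_D)+u\mathbf 1\le0\}.$$
This function is nondecreasing, and strictly increasing where it is finite. The Lipschitz condition gives
$$v_x(u_x-\delta)\le F(x,\theta)\le v_x(u_x+\delta),\qquad\theta\in D.\tag{3}$$
Set
$$T=\min_xv_x(u_x+\delta),\qquad G(x,t)=-\sup\{u\mid v_x(u)<t\},\qquad c(x)=G(x,T)+\zeta^Tx,$$
with $\sup\emptyset=-\infty$.

For every $x$ we have $v_x(u_x+\delta)\ge T$. The supremum defining $G(x,T)$ is therefore at most $u_x+\delta$, so $c(x)\ge-\zeta_0-\delta$. In particular, $c$ is an adaptive cost, with $V_x(u)=v_x(u+\delta)$.

Now let $x$ be optimal for a feasible $\theta\in D$. By (3), $v_x(u_x-\delta)$ is finite and at most $z^\star(\theta)\le T$. Strict monotonicity gives $v_x(u)<T$ for all $u<u_x-\delta$. Hence $c(x)\le-\zeta_0+\delta$, and $x\in A(2\delta)$. ∎

### B.3 Theorem 2.2

*Proof for Models I and III.* Partition $\Theta$ into cubes of side $1/q$, where $q=\lceil12\Lambda_0\rceil$. Since $\Lambda_0=nL/(\tau(k+1))$, we have $L/q\le w$. By Lemma 2.1 and Theorem 2.1(a), each set $\operatorname{Opt}(D)$ is covered by at most two strategies in expectation. Thus $N(k,0,0)\le2\lceil12\Lambda_0\rceil^p$, which settles Model III.

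In Model I with $\epsilon>0$, we may instead use $\lceil L/\epsilon\rceil^p$ cubes. The optimum at the center of each is then $\epsilon$-optimal throughout it. The claim follows from $\min\{12/\kappa,1/\epsilon\}\le13/(\kappa+\epsilon)$. ∎

For Model II we need two estimates. Call a cube *settled* if one strategy with at most $k$ free entries is $\epsilon$-valid at all its feasible instances.

**Lemma B.2.** *Let $D$ be a cube of side $2^{-j}$.*

*(a) In all three models, $\mathbf E|\operatorname{hull}(\operatorname{Opt}(D))|_?\le5(k+1)\Lambda_02^{-j}$.*

*(b) In Model II, $D$ is unsettled with probability at most $8\Lambda2^{-j}$.*

*Proof.* Put $\delta=L2^{-j-1}$. In Models I and III, Lemma 2.1 shows that a free coordinate gives a $2\delta$-tied path of length one. Lemma B.1 bounds the expectation in (a) by $6n\delta/\tau=3(k+1)\Lambda_02^{-j}$.

Now consider Model II. For a subcube $P$, define
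$$z_P(u)=\min\{f(x,y,\theta_D)+\xi^Tx\mid(x,y)\in Z,\ x\in P,\ g(x,y,\theta_D)+\eta+u\mathbf 1\le0\}.$$
Then
$$z_P(-\delta)-\delta\le\min_{x\in P}F(x,\theta)\le z_P(\delta)+\delta,\qquad\theta\in D.\tag{4}$$
Let $\Delta_P=z_P(\delta)-z_P(-\delta)$, with $\infty-\infty=0$. We claim that
$$\mathbf E\min\{1,\Delta_P/t\}\le\frac{3\delta R\sqrt m}{\sigma t},\qquad0<t\le R.\tag{5}$$

Let $\bar\eta$ be the mean of the entries of $\eta$, and condition on $\xi$ and $\eta-\bar\eta\mathbf 1$. Then $z_P(u)=\psi(\bar\eta+u)$ for a nondecreasing function $\psi$. Its finite values lie in an interval of length $R+\|\xi\|_1$. Replace the value $+\infty$ by the upper end of this interval plus $t$, and call the result $\tilde\psi$. We have
$$\min\{t,\Delta_P\}\le\tilde\psi(\bar\eta+\delta)-\tilde\psi(\bar\eta-\delta).$$
The integral of the right side over $\bar\eta\in\mathbf R$ is at most $2\delta(R+\|\xi\|_1+t)$. The density of $\bar\eta$ is at most $\sqrt m/(2\sigma)$, and $\mathbf E\|\xi\|_1\le R$. This proves (5).

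*Part (a).* Fix $i$ and let $P_b=\{x_i=b\}$. Suppose $i$ is free in $\operatorname{hull}(\operatorname{Opt}(D))$. By (4), both values $z_{P_b}(-\delta)$ are finite and
$$-\Delta_{P_1}-2\delta\le z_{P_1}(-\delta)-z_{P_0}(-\delta)\le\Delta_{P_0}+2\delta.$$
The middle expression is $\xi_i$ plus a quantity that does not depend on $\xi_i$. The two bounds do not depend on $\xi_i$ either. By (5) with $t=\sigma$, the probability of this event is at most
$$\mathbf E\min\Big\{1,\frac{\Delta_{P_0}+\Delta_{P_1}+4\delta}\sigma\Big\}\le\frac{6\delta R\sqrt m}{\sigma^2}+\frac{4\delta}\sigma\le\frac{10\delta R\sqrt m}{\sigma^2}.$$
Summing over $i$ proves (a).

*Part (b).* By (a) and Markov's inequality, $D$ is unsettled with probability at most $10\delta R\sqrt m/(\sigma\kappa)$.

For $\epsilon>0$, this probability is also at most $6\delta R\sqrt m/(\sigma\epsilon)$. The bound exceeds one if $\delta>\epsilon/4$, so assume $\delta\le\epsilon/4$. Take $P=\{0,1\}^n$ and suppose $\Delta_P\le\epsilon/2$. By (4), either all instances in $D$ are infeasible, or an assignment attaining $z_P(\delta)$ is $\epsilon$-optimal throughout $D$. In both cases $D$ is settled, so (5) with $t=\epsilon/2$ gives the bound.

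The smaller of the two bounds is at most $16\delta R\sqrt m/(\sigma(\kappa+\epsilon))=8\Lambda2^{-j}$. ∎

*Proof for Model II.* Let $J\ge0$ be the least integer with $8\Lambda2^{-J}\le\alpha$. Starting from $\Theta$, split each unsettled dyadic cube of level less than $J$ into its $2^p$ children. Keep one strategy for each settled leaf.

A fixed $\theta$ is missed only if its cube of level $J$ is unsettled. This has probability at most $\alpha$. The expected number of leaves is at most
$$1+(2^p-1)\sum_{0\le j<J}2^{jp}\min\{1,8\Lambda2^{-j}\}.$$
Every index in the sum satisfies $2^j<8\Lambda/\alpha$. For $p\ge2$, a geometric series bounds the sum by $16\Lambda(8\Lambda/\alpha)^{p-1}$. For $p=1$, the terms with $2^j\le8\Lambda$ total at most $16\Lambda$. At most $1+\log_2(1/\alpha)$ terms remain, each equal to $8\Lambda$. ∎

### B.4 Theorem 2.3

*Proof.* Apply Lemma 2.1 with $D=\Theta$, and then Theorem 2.1(b) with $\Gamma=L$. We have $nL/\tau=(k+1)\Lambda_0$ and $L/w=12\Lambda_0$. ∎

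### B.5 Theorem 2.4

*Proof.* The labels in a cube $D$ belong to $\operatorname{Opt}(D)$, so the size bound follows as in Appendix B.3. Each label passes through at most $n+1$ nodes and costs $O(n)$ operations at each.

For the error bound, draw in advance a uniformly random free coordinate for every strategy with more than $k$ free entries. Use that coordinate whenever the strategy is the current hull. Different nodes of one run have different hulls, so the law of each run is unchanged.

Run the method on all $d+1$ instances. For each output, use (H) to mark at most $k+1$ instances whose labels have that hull. The hull at any node is the hull of the marked labels below it. Deleting an unmarked instance therefore changes no node and no output, and its label remains covered.

Thus the expected number of instances whose labels become uncovered on deletion is at most $2(k+1)q^p$. The instances are exchangeable, so dividing by $d+1$ gives the result. ∎

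### B.6 Theorem 2.5

*Proof.* Let $j\ge0$ be the least integer with $5\Lambda_02^{-j}\le\beta/2$. Then $2^j\le1+20\Lambda_0/\beta$. The hulls $s^0(\theta),s^1(\theta),\dots$ are nested. Hence, whenever $s^j(\theta)$ exists, the threshold $t_j=2^{-j-3}$ produces exactly $s^j(\theta)$. A smaller threshold leaves no more variables free.

Call a new instance *bad* if it is feasible and $s^j(\theta)$ either does not exist or excludes its label. Let $e$ be the probability of this event. Among $d+1$ instances, (H) shows that at most $1+|\operatorname{hull}(\operatorname{Opt}(D))|_?$ instances in a cube $D$ are bad when left out. Exchangeability and Lemma B.2(a) give
$$e\le2^{jp}(k+2)/(d+1)\le\alpha\beta/6.$$

An instance that is not bad has score at most $t_j$. The calibrated threshold therefore exceeds $t_j$ only if at least $\lfloor\alpha(n_c+1)\rfloor\ge\alpha(n_c+1)/2$ calibration instances are bad. By Markov's inequality, this has probability at most $2e/\alpha\le\beta/3$.

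The test instance is bad with probability at most $\beta/6$. By Lemma B.2(a), its cube $D$ has $|\operatorname{hull}(\operatorname{Opt}(D))|_?>k$ with probability at most $\beta/2$. Outside these three events, a feasible test instance has at most $k$ free variables. ∎

### B.7 Theorem 3.1

We first find two sets of codewords that are far apart but often nearly tied.

**Lemma B.3.** *Let $\ell=10(k+1)$. There are a linear code $\mathcal C\subseteq\mathbf F_2^\ell$ of minimum distance greater than $k$ and a nonzero linear map $\chi:\mathcal C\to\mathbf F_2$ with the following property. For a standard Gaussian vector $\xi\in\mathbf R^\ell$, the variable*
$$Y=\min_{\chi(x)=1}\xi^Tx-\min_{\chi(x)=0}\xi^Tx$$
*satisfies $\mathbf P(|Y|\ge t)\le e^{-t/10}$ for all $t\ge0$.*

*Proof.* A Hamming ball of radius $k$ has at most $2^{H_2(1/10)\ell}<2^{\ell/2}$ points, where $H_2$ is the binary entropy. Any linear code of dimension less than $\ell/2$ therefore has a point at distance more than $k$ from it. Adding such points gives a chain $\{0\}=\mathcal C_0\subset\dots\subset\mathcal C_{\ell/2}$ of linear codes with $\dim\mathcal C_i=i$ and distance greater than $k$.

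Put
$$e(x)=\xi^Tx-\tfrac12\sum_i\xi_i=-\tfrac12\sum_i\xi_i(-1)^{x_i}.$$
Along the chain, $\mathbf E\min_{\mathcal C_i}e$ starts at zero and stays at least $-\ell/2$. It therefore drops by at most one at some step $\mathcal C_i\subset\mathcal C_{i+1}$. Take $\mathcal C=\mathcal C_{i+1}$, and let $\chi$ have kernel $\mathcal C_i$.

Changing signs of entries of $\xi$ shows that the law of the process $e$ is invariant under translations of $\mathbf F_2^\ell$. The minima of $e$ over the two cosets are thus exchangeable. It follows that $Y$ is symmetric and that $\mathbf E|Y|$ is twice the drop, so $\mathbf E|Y|\le2$.

Ties have probability zero. Translation invariance also gives
$$\varphi(t):=\mathbf P(Y\ge t)=|\mathcal C_i|\;\mathbf P\big(\xi^Tx\ge0\ \ \forall x\in\mathcal C_i,\quad\xi^Tx\ge t\ \ \forall x\in\mathcal C\setminus\mathcal C_i\big).$$
These inequalities define a convex set of pairs $(\xi,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\varphi$ is log-concave on $\mathbf R$.

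By symmetry and Markov's inequality, $\varphi(0)=1/2$ and $\varphi(-4)\ge3/4$. Hence $\varphi(t)\le\frac12(2/3)^{t/4}\le\frac12e^{-t/10}$ for $t\ge0$. ∎

**Lemma B.4.** *Let $1\le J\le n/(40p(k+1))$ be an integer, and put $C_0=6\cdot10^6$. There are a set $X\subseteq\{0,1\}^n$, a function $\Phi:X\times\Theta\to[0,\infty)$, and a dyadic cube $D(x)$ of side $2^{-J}$ for each $x\in X$, such that:*

*(i) $\Phi$ is Lipschitz in $\theta$ with constant $C_0p^3(\kappa+\epsilon)2^J$.*

*(ii) If $D(x)\ne D(x')$, then $x$ and $x'$ differ in more than $k$ coordinates.*

*(iii) Let $\theta$ be uniform and $\xi\sim N(0,\sigma^2I)$ be independent of it. With probability at least $3/4$, every $\epsilon$-minimizer $x\in X$ of $\Phi(x,\theta)+\xi^Tx$ satisfies $\theta\in D(x)$ and $\Phi(x,\theta)=0$.*

*(iv) $X$ has a linear formulation with $O(n^2)$ constraints and bounded continuous variables, in which $\Phi(\cdot,\theta)$ is affine.*

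*Proof.* Let $B=\lfloor n/(4p\ell)\rfloor$, so that $B\ge J$ and $B\ge n/(8p\ell)$. For $a=1,\dots,p$ and $l=1,\dots,J$, form a group of $\lceil B/l^2\rceil$ blocks with $\ell$ variables each. This uses at most $3Bp\ell\le n$ variables.

Let $X$ require every block to lie in $\mathcal C$ and every unused variable to be zero. The sign $\mu_{a,l}(x)$ of a group is the product of $(-1)^\chi$ over its blocks. Let $D(x)$ be the cube in which binary digit $J+1-l$ of $\theta_a$ is zero exactly when $\mu_{a,l}(x)=1$. Different signs force different codewords in some block, which proves (ii).

Put $\rho=3000p^2(\kappa+\epsilon)$ and $\omega_{a,l}(\theta)=\sin(2^{J+1-l}\pi\theta_a)$. Define
$$\Phi(x,\theta)=\rho\sum_{a,l}l^4\big(|\omega_{a,l}(\theta)|-\omega_{a,l}(\theta)\mu_{a,l}(x)\big).$$
Since $\sum_{l\ge1}l^42^{-l}=150$, the Lipschitz constant is at most $600\pi p\rho2^J$. This proves (i).

In group $(a,l)$, consider the cheapest setting under $\xi$ for each of the two signs. Their costs differ by a number $Y_{a,l}\ge0$ that is the minimum of $\lceil B/l^2\rceil$ independent copies of $\sigma|Y|$. By Lemma B.3,
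$$\mathbf EY_{a,l}\le10\sigma l^2/B\le800p\kappa l^2.$$
For uniform $\theta$ we have $\mathbf P(|\omega_{a,l}|\le t)\le t$. The inequalities
$$2\rho l^4|\omega_{a,l}(\theta)|>Y_{a,l}+\epsilon\qquad\text{for all }a,l\tag{6}$$
therefore fail with probability at most
$$p\sum_{l\ge1}\frac{800p\kappa l^2+\epsilon}{2\rho l^4}\le\frac{660p^2(\kappa+\epsilon)}\rho<\frac14 .$$

Suppose (6) holds and $\mu_{a,l}(x)$ differs from the sign of $\omega_{a,l}(\theta)$. Replace that group by its cheapest setting of the opposite sign. This raises $\xi^Tx$ by at most $Y_{a,l}$ and lowers $\Phi$ by more than $Y_{a,l}+\epsilon$. So every $\epsilon$-minimizer has all its signs equal to those of the $\omega_{a,l}(\theta)$. These are the signs prescribed by the digits of $\theta$, which proves (iii).

For (iv), the code constraints and the signs are parities. For binary $u$ and $v$, the inequalities $|u-v|\le t\le\min\{u+v,2-u-v\}$ force $t=u\oplus v$. Chains of these linear constraints compute all the parities, using $O(n\ell)$ continuous variables. The function $\Phi$ is affine in the signs. ∎

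*Proof of Theorem 3.1.* Take $C=10^9$ and $J=\lfloor\log_2(\Lambda'/(40C_0p^3))\rfloor$. Then Lemma B.4 applies and $2^J\ge2\Lambda'/(Cp^3)$. The Lipschitz constant of $\Phi$ is at most $\Lambda'(\kappa+\epsilon)/40$.

In each model below, $Z$ requires $x\in X$. Let $\theta$ be uniform and independent of the noise. Let $\mathcal H$ be the event that the instance is feasible and every $\epsilon$-optimal $x$ has $\theta\in D(x)$.

By (ii), all points of $X$ in a strategy with at most $k$ free entries have the same cube. Any $S$ admitted by Definition 2.2 therefore satisfies
$$\mathbf P(\mathcal H)-\alpha\le2^{-Jp}\,\mathbf E|S|.\tag{7}$$
It suffices to show that the left side is at least $1/2$ in Models I and III, and at least $\alpha$ in Model II.

*Model I.* Take $f=\Phi$, whose Lipschitz constant is at most $L$. By (iii), $\mathbf P(\mathcal H)\ge3/4$.

*Model III.* Let $K>0$, and apply Lemma B.4 with $\sigma'=\sigma\sqrt{1+K^2/m}$ in place of $\sigma$. Add variables $y_1,\dots,y_m\in[-M,M]$, and set
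$$f=K\bar y,\qquad g_j=\Phi(x,\theta)/K-y_j,$$
where a bar denotes an average over the $m$ rows.

As $K\to\infty$, our bound on the Lipschitz constant of $g_j$ tends to $\Lambda\kappa/(40\sqrt m)<L$. Fix $K$ so large that the bound is below $L$. Then fix $M$ so large that, with probability at least $9/10$, all entries of $(\Phi/K)\mathbf 1+Wx+\eta$ lie in $[-M,M]$ for all $x$ and $\theta$. On this event,
$$F(x,\theta)=\Phi(x,\theta)+(\xi+K\bar W)^Tx+K\bar\eta,\qquad x\in X.$$
The vector $\xi+K\bar W$ has law $N(0,\sigma'^2I)$. By (iii), $\mathbf P(\mathcal H)\ge3/4-1/10\ge1/2+\alpha$.

*Model II.* Let $K=R\sqrt m/(20\alpha\sigma)$ and $b(\theta)=\theta_1\min\{L/2,\sigma/\sqrt m\}$. Add variables $y_j\in[-M,M]$, include $0\le K\bar y\le R$ in $Z$, and set
$$f=K\bar y,\qquad g_j=\Phi(x,\theta)/K+b(\theta)-y_j .$$
Then $f$ takes values in $[0,R]$ and each $g_j$ is $L$-Lipschitz. Consider three events:

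1. The event in (iii), which depends only on $(\theta,\xi)$.
2. The event $0\le b(\theta)+\bar\eta\le R/K$. Given $(\theta,\xi)$, it asks a standard Gaussian to lie in a subinterval of $[-1,1]$ of length $20\alpha$. Its conditional probability is at least $4\alpha$.
3. The event $\max_j|\eta_j-\bar\eta|\le M-R/K$. It is independent of $(\theta,\xi,\bar\eta)$, and has probability at least $2/3$ for large $M$.

All three hold with probability at least $2\alpha$. Averaging the constraints shows that every $x\in X$ satisfies
$$F(x,\theta)\ge\Phi(x,\theta)+\xi^Tx+K(b(\theta)+\bar\eta).$$
On the three events, a minimizer of the right side has $\Phi=0$. It attains equality with the feasible choice $y_j=b(\theta)+\eta_j$. Every $\epsilon$-optimal assignment is then an $\epsilon$-minimizer of $\Phi+\xi^Tx$, so $\mathcal H$ holds. Thus $\mathbf P(\mathcal H)\ge2\alpha$. ∎

### B.8 Theorem 3.2

*Proof.* For a function $H:\{0,1\}^n\to\mathbf R$, take $Z=\{0,1\}^n$ and
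$$f(x,\theta)=H(x)+L\|x-\theta\|_\infty.$$
Put $c(x)=H(x)+\xi^Tx$ and $A=\{x\mid c(x)<\min c+L\}$. Each $x\in A$ is the unique optimum at $\theta=x$. Every exact covering must therefore cover $A$.

*Part (a).* Set
$$a=10\kappa\le\sigma,\qquad\lambda=\frac{\ln k}{2a},\qquad t=\lfloor k^{\Lambda_0/20}/4\rfloor .$$
Then $e^{\lambda L}=k^{\Lambda_0/20}$. For large $k$, the assumption $\Lambda_0\le k^{1/3}$ gives $\ln t\le\sqrt k/8$. Choose $H(x)=\lambda^{-1}\ln E_x$, where the $E_x$ are independent exponential variables of mean one.

Given $\xi$, the variables $e^{\lambda c(x)}$ are independent exponentials with rates $e^{-\lambda\xi^Tx}$. Realize them as the first arrivals of independent Poisson processes with these rates. The merged process has arrival times $T_1<T_2<\cdots$. Its marks $x^1,x^2,\dots$ are i.i.d. from the product measure $\nu(x)\propto e^{-\lambda\xi^Tx}$.

The ratio $T_1/T_t$ is distributed as the minimum of $t-1$ independent uniform variables on $[0,1]$. Hence $T_t<e^{\lambda L}T_1$ with probability at least $1-te^{-\lambda L}\ge3/4$. On this event, $x^1,\dots,x^t\in A$.

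Let $I=\{i\mid|\xi_i|\le a\}$. Its size is binomial with mean at least $4(k+1)$. For large $k$, it follows that $|I|\ge2k$ with probability at least $3/4$. Fix such a $\xi$. For $i\in I$, both values of $x_i$ have $\nu$-probability at least $1/(1+\sqrt k)$. A strategy $s$ with $|s|_?\le k$ fixes at least $k$ coordinates of $I$, so
$$\nu(s)\le\big(1-1/(1+\sqrt k)\big)^k\le e^{-\sqrt k/2}.$$

Suppose such a strategy contains $2(k+1)$ of the first $t$ marks, counted by index. By (H), some $k+1$ of these marks have a hull with at most $k$ free entries that contains $k+1$ others. Condition on the first group of marks and take a union bound over the indices. The probability of this is at most
$$t^{2(k+1)}e^{-(k+1)\sqrt k/2}\le e^{-(k+1)\sqrt k/4}\le1/4 .$$

With probability at least $1/4$, covering $A$ thus requires at least $t/(2(k+1))$ strategies. By averaging, some deterministic $H$ has
$$N(k,0,0)\ge\frac t{8(k+1)}\ge\frac{k^{\Lambda_0/20}}{64(k+1)}\ge k^{\Lambda_0/40},$$
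where the last step uses $\Lambda_0\ge80$ and large $k$.

*Part (b).* Take $H=0$ and $r=\lfloor\sqrt{nL/\sigma}/4\rfloor$. For large $n$ we have $L/r\le\sigma$. The number of indices with $|\xi_i|<L/r$ is then binomial with mean at least $0.48\,nL/(\sigma r)\ge7r$. With probability at least $1/2$, there are $r$ such indices. Flipping any subset of them in the minimizer of $c$ costs less than $L$, so $|A|\ge2^r$. Hence $N(0,0,0)\ge2^{r-1}$. ∎
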